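# How Large Must a Label Tree Be to Save Dot Products? A Sharp Trade-off for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A label tree replaces the $K$ dot products of a flat linear classifier by those met along one path, or along a few searched branches. We determine how much can be saved in the worst case over linear classifiers with Gaussian features, for a fixed speedup $S>1$ and $K\to\infty$. With orthogonal classes, a single-path tree with vanishing error needs $\exp(K^{1-1/S-o(1)})$ leaves, and a search of a polynomial-size tree must expand $K^{1-1/S-o(1)}$ nodes. Both bounds hold for any training method, and both are attained when $S$ is an integer. They follow from a trade-off for general adaptive procedures. If the sequence of weight vectors used has entropy at most $K^\beta$, where $1-1/S<\beta\le 1$, then the optimal worst-case probability of disagreeing with the flat classifier is

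$$K^{-\left(1-\sqrt{S(1-\beta)}\right)^2/(S-1)+o(1)}.$$

## 1. Introduction

A linear classifier with $K$ classes spends $K$ dot products on each test example. The label tree of Bengio et al. [3] spends them only at the nodes of one path. Liu et al. [15] train such trees by maximum likelihood and report accuracy against the speedup $S$, which is $K$ divided by the average number of dot products. They also search a trained tree more widely, following a second branch wherever the top two scores are close. This traces a curve of accuracy against cost without retraining.

In this paper, we ask how far better training or a better search could move that curve. The answer depends on a third quantity, the entropy of the *route*, meaning the sequence of weight vectors applied to an example. A path in a small tree has little entropy, however many dot products it uses.

We consider Gaussian features labeled by a flat linear classifier, a fixed speedup $S=1/t$, and route entropy at most $K^\beta$. As $K\to\infty$, the worst case has a sharp threshold at $t=1-\beta$.

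- **Below the threshold**, put $a=t/(1-\beta)<1$. The best accuracy that can be guaranteed lies between $a-o(1)$ and $a(1+\ln(1/a))+o(1)$, so it is bounded away from one.
- **Above the threshold**, the best error that can be guaranteed is $K^{-(\sqrt t-\sqrt{1-\beta})^2/(1-t)+o(1)}$.

Section 3 proves the lower bounds on error using $K$ orthogonal classes. Section 4 gives an algorithm that achieves the guarantees for every linear classifier and every Gaussian distribution, in any dimension.

Section 5 returns to label trees. On orthogonal classes, a single-path tree of polynomial size has accuracy at most $(1+\ln S)/S+o(1)$, while ignoring all but $K/S$ classes already gives $1/S$. Even halving the number of dot products with vanishing error takes $\exp(K^{1/2+o(1)})$ leaves. A similar obstruction holds for classes separated by a margin.

These results are asymptotic and worst-case, so they do not conflict with the measurements in [15]. They show that any guarantee for small trees must assume some structure among the classes.

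## 2. Overview of Searching a Label Tree

A *Gaussian problem* consists of a Gaussian feature vector $\mathbf x\in\mathbb R^d$ and scores $Z_i=\mathbf w_i^\top\mathbf x+c_i$ for $i=1,\dots,K$. We assume that no two scores are almost surely equal. The label is $y=\arg\max_i Z_i$. After an affine change of variables, we may take $\mathbf x$ to be standard Gaussian. The *orthogonal problem* has $d=K$ and $Z_i=x_i$.

A *procedure* knows the problem and may draw a random seed independent of $\mathbf x$. It chooses vectors $\mathbf v_1,\dots,\mathbf v_q$ one at a time, observes each $\mathbf v_j^\top\mathbf x$ exactly, and outputs a label $\hat y$. Each choice, including when to stop and what to output, is a measurable function of the seed and the values seen so far.

The *route* is $\rho=(\mathbf v_1,\dots,\mathbf v_q)$. We require at most countably many possible routes for each seed. The *cost* is $\mathbb E q$, and the *route entropy* is
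$$H=\mathbb E\,[-\ln\Pr(\rho\mid\text{seed})].$$
As in [15], only dot products with $\mathbf x$ are charged.

In a label tree, expanding a node means comparing the affine scores of its children. A single-path traversal moves to the best child, or to a sampled child, until it reaches a leaf. The leaf determines the route, so
$$H\le\ln(\text{number of leaves}).\tag{1}$$
Suppose instead that a search expands $W$ nodes on average in a tree with $T$ nodes. Its route can be encoded by listing those nodes and adding an end symbol, so
$$H\le (W+1)\ln(T+1).\tag{2}$$
This covers beam search, best-first search, and the limited search of [15].

Throughout, $t\in(0,1)$ and $\beta\in[0,1]$ are fixed. Every $o(1)$ refers to $K\to\infty$ and is uniform over problems and procedures. We write
$$D(t,b)=\frac{(\sqrt t-b)^2}{1-t},\qquad\text{so that}\qquad b^2+\frac{(1-b\sqrt t)^2}{1-t}=1+D(t,b).\tag{3}$$
Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $s_+=\max(s,0)$. We use the standard estimates
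$$\frac{\phi(s)}{1+s_+}\le\bar\Phi(s)\le e^{-s_+^2/2}.\tag{4}$$
In particular, $\bar\Phi(c\sqrt{2\ln K}+O(1))=K^{-c^2+o(1)}$ for fixed $c\ge0$.

### 2.1. Previous Work on the Cost of Classification

Label trees were developed in [3, 10, 15]. Accuracy guarantees for top-down training rest on weak learning assumptions [6, 9]. Busa-Fekete et al. [5] study the computational cost of probabilistic label trees, and Zhuo et al. [20] identify node scores that are optimal under beam search when the scores are unrestricted. Recent analyses of Gaussian models treat a fixed collection of hyperplanes [16] or a fixed random projection [18]. We know of no earlier lower bound on tree size or search width in terms of the speedup.

The closest lower bounds concern adaptive sparse recovery. They count measurements [2, 17] or rounds of adaptivity [14]; see also [12, 13]. Neither resource explains the obstruction here. By Theorem 2, two rounds suffice for any fixed speedup with vanishing error when the entropy is unrestricted.

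Andoni et al. [1] obtain trade-offs with a similar square-root form for near neighbor search, also from the tails of correlated Gaussians. Their lower bounds apply to a restricted family of data structures, or to one or two probes. Ours allow arbitrary adaptive dot products.

Several ingredients of our algorithms are borrowed. Testing pooled scores goes back to Dorfman [11]. Reranking a shortlist after a low-dimensional preview is the idea of SVD-softmax [19]. Using a random sample to obtain a threshold that few items violate is the principle behind Clarkson's algorithm [7].

## 3. Bounding the Accuracy of Any Search

This section concerns the orthogonal problem. A cheap route sees only a fraction of the variance of many classes. Among these classes, a large number look promising by chance. A route with little entropy cannot single them all out, and one of them may be the winner.

### 3.1. Recording What the Search Has Seen

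Fix a level $z$, and let the procedure finish by also reading $x_{\hat y}$. Its *record* consists of the route, the output $\hat y$, and the bit indicating whether $x_{\hat y}>z$.

Condition on the seed. To each record of positive probability we attach:

- the event $A$ that this record occurs;
- its surprisal $h=-\ln\Pr(A)$;
- the orthogonal projection $P$ onto the span of $\mathbf v_1,\dots,\mathbf v_q$ and the coordinate vector $\mathbf e_{\hat y}$.

**The event $A$ depends only on $P\mathbf x$.** Indeed, suppose that $\mathbf x\in A$ and $P\mathbf x'=P\mathbf x$. By induction on the steps, $\mathbf x'$ produces the same queries and values as $\mathbf x$, and hence the same record.

Fix $u\in(0,1)$ and let $I=\{i:P_{ii}\le u\}$. Since $\sum_iP_{ii}\le q+1$ and $P_{\hat y\hat y}=1$,
$$|I|\ge K-\frac{q+1}{u},\qquad \hat y\notin I.\tag{5}$$
Let $N$ count the classes with $x_i>z$, and let $N_I$ count those that lie in $I$.

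Averaging over seeds and records gives $\mathbb Eh\le H+\ln(2K)$. Call a record *typical* if $h\le K^\beta\ln^2K$. When $H\le K^\beta$, Markov's inequality shows that the record is typical with probability $1-o(1)$.

### 3.2. Rare Scores Survive Conditioning

We use two standard facts about a $\Lambda$-Lipschitz function $G$ of a standard Gaussian vector [4, Theorems 3.20 and 5.5]. Its variance is at most $\Lambda^2$, and $\mathbb Ee^{\nu(G-\mathbb EG)}\le e^{\nu^2\Lambda^2/2}$ for all real $\nu$.

**Lemma 1.** *If $G\ge0$ is $\Lambda$-Lipschitz and $\Pr(A)=e^{-h}$, then*
$$\sqrt{\mathbb E[G^2\mid A]}\ge\sqrt{\mathbb EG^2}-\Lambda(1+\sqrt{2h}).$$

*Proof.* For $\nu>0$, Jensen's inequality gives
$$e^{-h}e^{\nu(\mathbb EG-\mathbb E[G\mid A])}\le\mathbb Ee^{\nu(\mathbb EG-G)}\le e^{\nu^2\Lambda^2/2}.$$
Optimizing over $\nu$ yields $\mathbb E[G\mid A]\ge\mathbb EG-\Lambda\sqrt{2h}$. The variance bound gives $\mathbb EG\ge\sqrt{\mathbb EG^2}-\Lambda$. Finally, $\sqrt{\mathbb E[G^2\mid A]}\ge\mathbb E[G\mid A]$. $\square$

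We apply this to the square root of a sum of truncated probabilities. The square root is what makes the exponents sharp. For a standard normal $\xi$ and a cap $0<\kappa\le 1/2$, define
$$f(\xi)=\bar\Phi\!\left(\frac{z-\sqrt u\,\xi}{\sqrt{1-u}}\right),\qquad m=\mathbb E\min(f(\xi),\kappa),\qquad \Lambda^2=\frac{\kappa\,(1+2\ln(1/\kappa))}{2(1-u)}.$$

**Lemma 2.** *Every record of positive probability satisfies*
$$\sqrt{\mathbb E[N_I\mid A]}\ge\sqrt{|I|\,m}-\Lambda(1+\sqrt{2h}).$$

*Proof.* The projection $P$ and the set $I$ are now fixed. For $i\in I$, put $f_i(p)=\bar\Phi\big((z-p)/\sqrt{1-P_{ii}}\big)$. The difference $x_i-(P\mathbf x)_i$ is independent of $P\mathbf x$ and has variance $1-P_{ii}$. Since $A$ depends only on $P\mathbf x$,
$$\mathbb E[N_I\mid A]=\mathbb E\Big[\sum_{i\in I}f_i((P\mathbf x)_i)\,\Big|\,A\Big].\tag{6}$$
Let $g_i=\sqrt{\min(f_i,\kappa)}$, and let $G(\mathbf x)$ be the Euclidean norm of the vector $\big(g_i((P\mathbf x)_i)\big)_{i\in I}$. Then (6) is at least $\mathbb E[G^2\mid A]$.

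Consider a point where $f_i=\bar\Phi(s)=v<\kappa$. By (4),
$$(g_i')^2=\frac{\phi(s)^2}{4v(1-P_{ii})}\le\frac{v(1+s_+)^2}{4(1-u)}\le\frac{v(1+2\ln(1/v))}{2(1-u)}\le\Lambda^2.$$
The last step holds because $v(1+2\ln(1/v))$ increases on $(0,1/2]$. Where $f_i\ge\kappa$, the function $g_i$ is constant. Thus every $g_i$ is $\Lambda$-Lipschitz. Since $P$ is a contraction, $G$ is also $\Lambda$-Lipschitz.

It remains to show that $\mathbb EG^2\ge|I|m$. For an independent $\zeta\sim\mathcal N(0,u-P_{ii})$,
$$f_i(p)=\mathbb E_\zeta\,\bar\Phi\!\left(\frac{z-p-\zeta}{\sqrt{1-u}}\right).$$
Moreover, $(P\mathbf x)_i+\zeta$ has the law of $\sqrt u\,\xi$. Concavity of $\min(\cdot,\kappa)$ therefore gives $\mathbb E\,g_i((P\mathbf x)_i)^2\ge m$. Lemma 1 completes the proof. $\square$

### 3.3. The Lower Bound

**Theorem 1.** *Consider any procedure for the orthogonal problem with cost at most $tK$ and route entropy at most $K^\beta$.*

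*(a) If $t<1-\beta$, its accuracy is at most $a(1+\ln(1/a))+o(1)$, where $a=t/(1-\beta)$.*

*(b) If $t>1-\beta$, its error is at least $K^{-D(t,\sqrt{1-\beta})-o(1)}$. For $\beta=1$, the entropy assumption is not needed.*

*Proof of (a).* Fix $u$ and $\gamma$ with $t<u<1-\beta$ and $\beta<\gamma<1-u$. Set $\kappa=K^{-\gamma}$ and $\lambda=\ln(1/a)$. Choose $z$ so that $K\bar\Phi(z)=\lambda$. Then $z=(1+o(1))\sqrt{2\ln K}$.

We first show that the cap removes almost nothing. Let $g=\sqrt u\,\xi+\sqrt{1-u}\,\zeta$, with $\zeta$ an independent standard normal. Then $f(\xi)=\Pr(g>z\mid\xi)$, and so
$$0\le\bar\Phi(z)-m\le\Pr\big(g>z,\ f(\xi)>\kappa\big).$$
By (4), the event $f(\xi)>\kappa$ forces
$$\frac{\xi}{\sqrt{2\ln K}}\ge\frac{1-\sqrt{(1-u)\gamma}}{\sqrt u}-o(1).$$
The constant on the right exceeds $\sqrt u$, because $\gamma<1-u$.

Conditioned on $g>z$, we have $g\le z+1$ with probability $1-o(1)$. Also, $\xi-\sqrt u\,g$ is independent of $g$. Under this conditioning, $\xi/\sqrt{2\ln K}$ therefore tends to $\sqrt u$ in probability. Hence $m=(1-o(1))\lambda/K$.

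On typical records, $\Lambda(1+\sqrt{2h})\le K^{(\beta-\gamma)/2+o(1)}=o(1)$. Since $|I|m\le\lambda$, Lemma 2 gives $\mathbb E[N_I\mid A]\ge\lambda|I|/K-o(1)$ on these records. Averaging and using (5),
$$\mathbb EN_I\ge\lambda(1-t/u)-o(1).$$

If the output is correct, then either $N=0$, or $\hat y$ is a class outside $I$ whose score exceeds $z$. Since $\mathbb EN=\lambda$,
$$\Pr(\hat y=y)\le\Pr(N=0)+\mathbb E[N-N_I]\le e^{-\lambda}+\lambda t/u+o(1).$$
Letting $u$ approach $1-\beta$ proves (a). $\square$

*Proof of (b).* Set $z=\sqrt{2\ln K}$, so that $K\bar\Phi(z)=o(1)$. Fix $\delta>0$ with $u=t+2\delta<1$. Call a record *good* if $q\le(t+\delta)K$ and $x_{\hat y}\le z$. When $\beta<1$, also require it to be typical.

For large $K$, Markov's inequality shows that the record is good with probability at least $\delta/2$. By (5), every good record then has $|I|\ge\delta K$. We claim that
$$\mathbb E[N_I\mathbf 1_{\rm good}]\ge K^{-D(u,b)-o(1)}\tag{7}$$
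for every fixed $0<b<\sqrt{1-\beta}$ when $\beta<1$, and for $b=0$ when $\beta=1$.

Suppose first that $\beta<1$. Take $\gamma=(1-b\sqrt u)^2/(1-u)$ and $\kappa=K^{-\gamma}$. The event $\xi\ge bz$ has probability $K^{-b^2-o(1)}$, and on it $f(\xi)\ge K^{-\gamma-o(1)}$. On a good record we therefore have
$$|I|m\ge\kappa K^{1-b^2-o(1)},\qquad \Lambda^2(1+\sqrt{2h})^2\le\kappa K^{\beta+o(1)}.$$
The first quantity dominates because $1-b^2>\beta$. Lemma 2 gives $\mathbb E[N_I\mid A]\ge K^{1-b^2-\gamma-o(1)}$, and (7) follows from (3).

Now suppose that $\beta=1$. With probability $1-o(1)$ we have $\|P\mathbf x\|^2\le\|\mathbf x\|^2\le2K$. In that case, at most $\delta K/2$ coordinates of $P\mathbf x$ are below $-2/\sqrt\delta$. If the record is also good, then
$$\sum_{i\in I}f_i((P\mathbf x)_i)\ge\frac{\delta K}{2}\,\bar\Phi\!\left(\frac{z+2/\sqrt\delta}{\sqrt{1-u}}\right)=K^{-u/(1-u)-o(1)}.$$
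Together with (6), this proves (7) for $b=0$.

Finally, we turn (7) into a bound on the error. On a good record, $N_I\ge1$ implies that the output is wrong. With $k=\lceil\ln K\rceil$,
$$\mathbb E[N_I\mathbf 1_{\rm good}]\le k\Pr(\hat y\ne y)+\mathbb E[N\mathbf 1_{N>k}].$$
Since $N$ is binomial, the last term is at most $(K\bar\Phi(z))^{k+1}/k!\le1/k!$. This is eventually smaller than any fixed power of $1/K$. Hence the error is at least $K^{-D(u,b)-o(1)}$. Let $\delta\to0$ and $b\to\sqrt{1-\beta}$. $\square$

## 4. A Matching Algorithm for Every Gaussian Problem

In a general problem, the scores may have very different variances and arbitrary correlations. The algorithm handles this by first evaluating a small random sample of classes. Few classes can beat the best sampled score, so most lie many conditional standard deviations below it. A fixed embedding then picks out those that still have a chance.

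### 4.1. Formal Specification of the Algorithm

Fix $0<\tau<t$. Let $n=\lceil K/\ln K\rceil$ and $k=\lceil(t+\tau)K/2\rceil$. Draw a uniformly random set $R$ of $n$ classes, which serves as the seed. Let $U$ be the span of their weights, and let $\mathbf r_i$ be the component of $\mathbf w_i$ orthogonal to $U$.

Choose a subspace $F$ of $\operatorname{span}\{\mathbf r_i\}$, of dimension at most $k$, whose projection $P_F$ satisfies
$$\|P_F\mathbf r_i\|^2\ge\tau\|\mathbf r_i\|^2\qquad\text{for all }i.\tag{8}$$

Such a subspace exists for large $K$. If the span has dimension $d'\le k$, take all of it. Otherwise, use [8, Lemma 2.2]: the projection of a unit vector in $\mathbb R^{d'}$ onto a uniformly random $k$-dimensional subspace has squared length at most $(1-\eta)k/d'$ with probability at most $e^{-k\eta^2/4}$. Since $d'\le K$, the choice $\eta=(t-\tau)/(t+\tau)$ and a union bound give (8).

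Set $V=U\oplus F$. None of this preparation depends on the test example.

> **Algorithm 1.** Classifying an example with a sample, an embedding and a shortlist.
>
> **Input:** example $\mathbf x$, sample $R$, subspace $V$, threshold $\kappa$.
>
> 1. Compute $P_V\mathbf x$, using at most $n+k$ dot products.
> 2. From $P_V\mathbf x$, obtain $M=\max_{j\in R}Z_j$.
> 3. For each class, compute $p_i=\Pr(Z_i>M\mid R,\,P_V\mathbf x)$.
> 4. Evaluate $Z_i$ for every $i$ in the shortlist $L=\{i:p_i\ge\kappa\}$.
> 5. Return the best class in $R\cup L$.

Each $p_i$ is a one-dimensional Gaussian tail, or an indicator if $\mathbf w_i\in V$. Step 3 takes $O(K^2)$ arithmetic operations and no further dot products with $\mathbf x$.

### 4.2. Analysis of the Shortlist

A single fractional moment controls both the length of the shortlist and the chance that it misses the winner.

**Lemma 3.** *For $\theta\in(0,1)$, let $\psi=\theta/(1-\tau+\theta\tau)$. There is an absolute constant $C$ such that*
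$$\mathbb E\sum_ip_i^\theta\le CK^{1-\psi}(\ln K)^{3/2}.$$

*Proof.* For fixed $\mathbf x$ with distinct scores, the expected number of classes above the sample maximum is $(K-n)/(n+1)\le\ln K$. Hence the probabilities $\alpha_i=\Pr(Z_i>M\mid R,P_U\mathbf x)$ satisfy $\mathbb E\sum_i\alpha_i\le\ln K$.

Condition on $R$ and $P_U\mathbf x$. If $\mathbf r_i=0$, then $p_i=\alpha_i\in\{0,1\}$, and we set $\varepsilon_i=\alpha_i$. Otherwise, write $Z_i-M=\|\mathbf r_i\|(g_i-s_i)$, where $g_i=\mathbf r_i^\top\mathbf x/\|\mathbf r_i\|$ is standard normal and $s_i$ is fixed. Then $\alpha_i=\bar\Phi(s_i)$, and we set $\varepsilon_i=e^{-(s_i)_+^2/2}$.

Using (4), and treating $s_i<0$ and $s_i>2\sqrt{\ln K}$ separately, we obtain
$$\varepsilon_i\le\sqrt{2\pi}\,(1+2\sqrt{\ln K})\,\alpha_i+K^{-2}.$$
Thus $\mathbb E\sum_i\varepsilon_i\le C(\ln K)^{3/2}$.

We claim that the conditional mean of $p_i^\theta$ is at most $\varepsilon_i^\psi$. This is immediate if $\mathbf r_i=0$ or $s_i\le0$. In the remaining case, (8) lets us write $g_i=\sqrt{\tau_i}\,\xi+\sqrt{1-\tau_i}\,\zeta$ with $\tau_i\ge\tau$. Here $\xi$ and $\zeta$ are standard normal, $\xi$ is determined by $P_F\mathbf x$, and $\zeta$ is independent of $P_V\mathbf x$. For $\nu\ge0$, the Chernoff bound gives
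$$p_i\le\exp\!\big(\nu(\sqrt{\tau_i}\,\xi-s_i)+\nu^2(1-\tau_i)/2\big).$$
Raise this to the power $\theta$, average over $\xi$, and take $\nu=s_i/(1-\tau_i+\theta\tau_i)$. The result is
$$\mathbb E[p_i^\theta\mid R,P_U\mathbf x]\le\exp\!\left(-\frac{\theta s_i^2}{2(1-\tau_i+\theta\tau_i)}\right)\le\varepsilon_i^\psi.$$
Since $0<\psi<1$, Jensen's inequality gives $\mathbb E\sum_i\varepsilon_i^\psi\le K^{1-\psi}(\mathbb E\sum_i\varepsilon_i)^\psi$, which proves the lemma. $\square$

**Theorem 2.** *For large $K$, every Gaussian problem has a procedure with cost at most $tK$, route entropy at most $K^\beta$, and the following performance.*

*(a) If $t<1-\beta$, its accuracy is at least $t/(1-\beta)-o(1)$.*

*(b) If $t>1-\beta$, its error is at most $K^{-D(t,\sqrt{1-\beta})+o(1)}$.*

*Proof.* We begin with (b). Fix $b$ and $\tau$ with $\sqrt{1-\beta}<b<\sqrt\tau<\sqrt t$, and set
$$\psi=\frac b{\sqrt\tau},\qquad\theta=\frac{\psi(1-\tau)}{1-\psi\tau},\qquad\gamma=\frac{(1-b\sqrt\tau)^2}{1-\tau},\qquad\kappa=K^{-\gamma}.$$
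Then $\theta\in(0,1)$, the numbers $\theta$ and $\psi$ are related as in Lemma 3, and $\theta\gamma=\psi-b^2$. Consequently,
$$\mathbb E|L|\le\kappa^{-\theta}\,\mathbb E\sum_ip_i^\theta\le K^{1-b^2+o(1)}.$$

The cost of Algorithm 1 is at most $n+k+\mathbb E|L|$, which is below $tK$ for large $K$. Given the seed, the route is determined by $L$. Since $1-b^2<\beta$, for large $K$ we have
$$H\le(\mathbb E|L|+1)\ln(K+1)\le K^\beta.$$

An error requires a class with $Z_i>M$ and $p_i<\kappa$. Using (3),
$$\Pr(\hat y\neq y)\le\mathbb E\sum_ip_i\mathbf 1_{p_i<\kappa}\le\kappa^{1-\theta}\,\mathbb E\sum_ip_i^\theta\le K^{1-b^2-\gamma+o(1)}=K^{-D(\tau,b)+o(1)}.$$
Letting $\tau\to t$ and $b\to\sqrt{1-\beta}$ proves (b).

For (a) with $\beta=0$, evaluate the $\lfloor tK\rfloor$ most probable classes and return the best. For $\beta>0$, fix $0<a'<t/(1-\beta)$ and keep the $\lceil a'K\rceil$ most probable classes. They contain $y$ with probability at least $a'$. Apply (b) to these classes, with a cost fraction $t'\in(1-\beta,1)$ satisfying $a't'<t$. The accuracy is at least $a'-o(1)$, and we let $a'\to t/(1-\beta)$. $\square$

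Theorems 1 and 2 together show that orthogonal classes have the worst error exponent of any Gaussian problem. The subspace $V$ does not depend on $\kappa$. For a given speedup, the trade-off between error and entropy can therefore be adjusted by changing one threshold, much as [15] adjusts a trained tree.

## 5. Results for Label Trees

### 5.1. Size Against Speedup

The lower bound applies to trees through (1) and (2). For integer speedups, it is attained by ordinary trees whose nodes use at most one dot product per child. A binary node needs only one dot product, because the weights of one child can be taken to be zero.

**Theorem 3.** *Fix $S>1$. Suppose that a label tree solves the orthogonal problem with cost at most $(1+o(1))K/S$ and error $o(1)$.*

*(a) If it follows a single path, it has at least $\exp(K^{1-1/S-o(1)})$ leaves.*

*(b) If it has polynomially many nodes, its search expands at least $K^{1-1/S-o(1)}$ nodes on average.*

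*When $S$ is an integer, the exponent $1-1/S$ is attained in both statements.*

*Proof.* Suppose that $H\le K^\beta$ for infinitely many $K$, where $\beta<1-1/S$ is fixed. Choose $t$ with $1/S<t<1-\beta$. Theorem 1(a) bounds the accuracy away from one, a contradiction. Hence $H\ge K^{1-1/S-o(1)}$, and both lower bounds follow from (1) and (2).

For the constructions, split the classes into groups of size $S$. The fewer than $S$ leftover classes are always evaluated. Give each group the sum of its coordinates divided by $\sqrt S$ as its score. Fix $0<b<1/\sqrt S$, let $z=\sqrt{2\ln K}$, and call a group *open* if its score is at least $bz$. By (4), at most $K^{1-b^2}$ groups are open on average.

In probability, the winning coordinate is $(1+o(1))z$. Given the winner and its value, the other members of its group are independent normals conditioned to lie below that value. They are therefore bounded in probability. The winning group has score $(1/\sqrt S+o(1))z$, so it is open with probability $1-o(1)$.

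For (b), use a two-level tree with one child of the root per group, and expand the open groups. The cost is $K/S+o(K)$, and $O(K^{1-b^2})$ nodes are expanded on average.

For (a), test the groups in turn at binary nodes. Give up if more than $J=\lceil K^{1-b^2}\ln K\rceil$ are open, which has probability at most $1/\ln K$. Otherwise, finish at a node that compares the members of the open groups and the leftover classes. The cost is again $K/S+o(K)$. A leaf is specified by at most $J+1$ groups and a label, so there are at most $(K+1)^{J+2}$ leaves.

In both constructions, let $b\to1/\sqrt S$ sufficiently slowly. $\square$

### 5.2. Small Trees and the Limited Search

Suppose that $H=K^{o(1)}$. Letting $\beta\to0$ in Theorem 1(a) shows that, on the orthogonal problem at a fixed speedup $S>1$,
$$\text{accuracy}\le\frac{1+\ln S}{S}+o(1).\tag{9}$$
By (1), this covers every single-path tree with $\exp(K^{o(1)})$ leaves.

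The limited search of [15] follows at most two children of any node. In a tree with $\ell$ levels it therefore expands fewer than $2^\ell$ nodes. By (2), the bound (9) applies to this search whenever the tree has polynomial size and $\ell=o(\log K)$. It holds for every choice of weights and search threshold. In contrast, the two-level tree of Theorem 3 reaches accuracy $1-o(1)$ at any integer speedup, by following every child whose score passes a threshold.

### 5.3. Classes Separated by a Margin

In the orthogonal problem, the top two scores are usually close. The obstruction does not depend on this. Let $y$ be uniform, and let $\mathbf x=\mu\mathbf e_y+\mathbf g$, where $\mathbf g$ is standard Gaussian and $\mu^2=2r\ln K$ for a fixed $r>1$. The flat classifier is now correct with probability $1-o(1)$, by a margin of order $\sqrt{\ln K}$.

**Theorem 4.** *Let $\beta<1$. In this model, suppose that a procedure has at most $\exp(K^\beta)$ routes for each seed and uses at most $tK$ dot products on every route. Then its accuracy is at most $rt/(1-\beta)+o(1)$.*

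*Proof.* Fix the seed, and let a record consist of the route and the output. Choose $0<u<(1-\beta)/r$ and $ru<\gamma<1-\beta$. Define $A$, $P$ and $I$ as in Section 3.1. Write $\Pr_0$ for the standard Gaussian law and $\Pr_i$ for the law given $y=i$. Because $A$ depends only on $P\mathbf x$,
$${\Pr}_i(A)=\mathbb E_0[\ell_i\mathbf 1_A],\qquad \ell_i=\exp\!\big(\mu(P\mathbf x)_i-\mu^2P_{ii}/2\big).$$

For $i\in I$, the variable $\ln\ell_i$ has mean at most $ru\ln K$ and variance at most $\mu^2$ under $\Pr_i$. Hence
$$\mathbb E_0\min(\ell_i,K^\gamma)\ge{\Pr}_i(\ell_i\le K^\gamma)=1-o(1).$$
Define $G\ge0$ by $G^2=K^{-1}\sum_{i\in I}\min(\ell_i,K^\gamma)$. Each $\sqrt{\min(\ell_i,K^\gamma)}$ is $(\mu/2)K^{\gamma/2}$-Lipschitz as a function of $(P\mathbf x)_i$. Thus $G$ is $(\mu/2)K^{(\gamma-1)/2}$-Lipschitz.

There are at most $K\exp(K^\beta)$ records. Those with $\Pr_0(A)<K^{-2}\exp(-K^\beta)$ have total $\Pr_0$-probability at most $1/K$. For the others, Lemma 1, inequality (5) and $\gamma+\beta<1$ give
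$$\frac1K\sum_{i\in I}{\Pr}_i(A)\ge{\Pr}_0(A)\,\mathbb E_0[G^2\mid A]\ge{\Pr}_0(A)\big(1-t/u-o(1)\big).$$
Since $\hat y\notin I$, the left side counts only errors. Sum over records and let $u\to(1-\beta)/r$. $\square$

In particular, a single-path tree of polynomial size that always uses at most $K/S$ dot products has accuracy at most $r/S+o(1)$ in this model.

## 6. Conclusion

For linear classifiers with Gaussian features and a fixed speedup, we have found the threshold at which vanishing worst-case error becomes possible, and the exact error exponent above it. The controlling resource is the entropy of the route. On orthogonal classes, a tree must supply this entropy through stretched-exponential size or through a polynomially wide search. No change of training criterion removes that requirement.

Below the threshold, our accuracy bounds differ by a factor of $1+\ln(1/a)$. We have not treated the boundary $t=1-\beta$ or determined the trade-off for speedups that grow with $K$.
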